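# Average case limits of multichannel compressed sensing: how many sensors recover every support

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study $N$ sensors whose signals share a support of $S$ atoms out of $K\ge 2S$, with independent Gaussian coefficients, when each sensor transmits only $m\le S$ linear measurements. The dictionary, the measurement matrices and the decoder may all be optimized, but they are fixed in advance and must recover each support with high probability. Without noise, we show that the smallest possible $N$ is

$$\min\{(\rho S/m)^{4/3},\ (S/m)^2,\ K/m\}$$

up to a power of $\log K$, where $\rho$ bounds the ratio of the coefficient variances. White noise of a fixed level, added before compression, raises the exponent $4/3$ to $3/2$. We prove this for bounded $m$ when $K\ge S^2$, and for all $m$ when $K$ is quasi-polynomially large in $S$. Both exponents are attained by a short sequence of convex programs. In contrast, for $K\ge S^2$, 2-thresholding needs order $(S/m)^2$ sensors with any synthesis and sensing dictionaries.

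## 1. OUR PROBLEM AND THE NUMBER OF SENSORS IT TAKES

Consider $N$ sensors that observe one phenomenon and report to a fusion centre over narrow links. Sensor $n$ sees a signal $y_n\in\mathbb R^d$ but can transmit only $m$ linear measurements of it:

$$y_n=\Phi_\Lambda x_n+e_n,\qquad z_n=A_ny_n\in\mathbb R^m. \tag{1}$$

The dictionary $\Phi$ has $K$ atoms $\varphi_k$ of norm at most one, and the common support $\Lambda$ has size $S$. The coefficients $x_n(k)\sim\mathcal N(0,\alpha_k)$ and the noise vectors $e_n\sim\mathcal N(0,\sigma^2I)$ are all independent. The variances $\alpha_k\in[1/\rho,1]$ are unknown, so $\rho\ge1$ measures the dynamic range. Throughout,

$$1\le m\le S,\qquad K\ge2S,\qquad q:=S/m,\qquad L:=\log K.$$

A *network* is a choice of $d,\Phi,A_1,\dots,A_N$. We call it *reliable* if some decoder returns $\Lambda$ with probability at least $0.99$, for every support and all admissible variances. Let $N^\star(\sigma)$ be the smallest number of sensors in a reliable network. Lower bounds on $N^\star$ therefore hold for every dictionary, every choice of measurements and every algorithm.

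The signal model, with a fixed dictionary, an arbitrary support and Gaussian coefficients, is that of Schnass, Vandergheynst, Gribonval, Mailhé and Rauhut [1], see also [2]. They showed that with uncompressed signals, thresholding needs about $\log K$ channels under a condition on the 2-cumulative coherence. They asked what can be gained by designing the sensing dictionary, and how practical thresholding is in compressed sensing.

Baron et al. [3] showed that one measurement per sensor suffices as $N\to\infty$. The closest quantitative results are those of Ramesh, Murthy and Tyagi [4, 5]. For an orthonormal basis, equal variances, *Gaussian* matrices $A_n$ and $(\log S)^2\le m<S/2$, they proved that order $q^2L$ sensors are necessary and sufficient. Their optimal estimator is 2-thresholding. Their lower bound leaves open what other matrices can do. For a fixed network, counting measurements suggests that about $q$ sensors might suffice, while combinatorial group testing [6, 7] suggests $q^2$.

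We show that for balanced coefficients the answer lies strictly in between. The table summarizes our results for $K\ge S^2$, up to powers of $L$.

| Setting | Sensors |
|---|---|
| No noise, bounded $\rho$ | $q^{4/3}$ |
| Fixed $\sigma\in(0,1]$, bounded $\rho$, and either bounded $m$ or $K\ge Sq^{1+\log m}$ | $q^{3/2}$ |
| No noise, $\rho\ge\sqrt q$ | $q^2$ |
| 2-thresholding, any $\rho$ and $\sigma$ | at least $q^2$ |

We write $v_{nk}:=A_n\varphi_k$, and $c,C$ denote positive absolute constants that may change from line to line. We will twice use the following inequality for square matrices, which underlies rank bounds for perturbed identity matrices [8]:

$$(\operatorname{tr}P)^2\le\operatorname{rank}(P)\,\|P\|_F^2. \tag{2}$$

## 2. WORST CASE BEHAVIOUR: THE QUADRATIC BARRIER

If nothing is assumed about the dynamic range, about $q^2$ sensors suffice. The construction combines the classical random pools of group testing with Prony's method.

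**Proposition 2.1.** *If $\sigma=0$, there is a network with at most $Cq^2L$ sensors that recovers each support almost surely, for arbitrary positive variances.*

*Proof.* Let $w=\lceil60qL\rceil$ and $N=\lceil8qw\rceil$. Put each atom into the pool of each sensor independently with probability $1/(4q)$. An atom $k$ lies in fewer than $w$ pools with probability at most $e^{-w/4}$.

For $\Lambda\not\ni k$, the number of incidences between $\Lambda$ and the first $w$ pools of $k$ is binomial with mean $mw/4$. It reaches $mw/2$ with probability at most $e^{-mw/12}\le K^{-5S}$. By a union bound, we can fix the pools so that for all $\Lambda$ and $k\notin\Lambda$, some pool contains $k$ and fewer than $m/2$ atoms of $\Lambda$.

Take $\Phi=I$. Let $v_{nk}=(1,k,\dots,k^{m-1})$ if $k$ is in pool $n$, and $v_{nk}=0$ otherwise. Prony's method finds the unique representation of $z_n$ by fewer than $m/2$ pool atoms, if there is one. In that case the decoder discards all other atoms of the pool. This discards every $k\notin\Lambda$.

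Any $m$ pool vectors are linearly independent. Hence $z_n$ almost surely lies in no span of fewer than $m$ pool vectors that omits an active atom of the pool, and no atom of $\Lambda$ is discarded. ∎

If the pools could be drawn afresh after $\Lambda$ is chosen, each sensor would discard a given wrong atom with probability at least $1/(8q)$, and $CqL$ sensors would do. The difficulty of our problem is that one network must serve every support.

Thresholding cannot pass the quadratic barrier, even for equal variances. Given sensing atoms $\psi_{nk}\in\mathbb R^m$, 2-thresholding computes $T_k=\sum_n\langle\psi_{nk},z_n\rangle^2$. It succeeds if $T_k>T_l$ for all $k\in\Lambda$ and $l\notin\Lambda$. We allow the more general scores $T_k=\sum_nz_n^*Q_{nk}z_n$, with arbitrary fixed matrices $Q_{nk}$.

**Proposition 2.2.** *Let $S\ge2$, $\rho=1$ and $\sigma\ge0$. If such a rule succeeds with probability at least $0.99$ for each support, then*

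$$Nm^2\ge\tfrac13\min\{\lfloor K/2\rfloor,(S-1)^2\}.$$

*In particular, $N\ge cq^2$ when $K\ge S^2$.*

*Proof.* A centred Gaussian quadratic form $\xi$ satisfies $\mathbb E\xi^4\le15(\mathbb E\xi^2)^2$. Hölder's inequality gives $\mathbb E\xi_-=\frac12\mathbb E|\xi|\ge(\mathbb E\xi^2/60)^{1/2}$, so $\mathbb P(\xi\le0)\ge1/60$. Success thus forces $\mathbb ET_k>\mathbb ET_l$ whenever $k\in\Lambda$ and $l\notin\Lambda$. Here

$$\mathbb ET_k=b_k+\sum_{j\in\Lambda}G_{kj},\qquad G_{kj}=\sum_nv_{nj}^*Q_{nk}v_{nj},$$

where $b_k$ does not depend on $\Lambda$ and $\operatorname{rank}G\le Nm^2$.

Form $K'=\lfloor K/2\rfloor$ disjoint pairs of atoms $(k,k')$, and put

$$H_{kj}=G_{kj}-G_{k'j}-G_{kj'}+G_{k'j'}.$$

Fix a pair $k$ and a set $\mathcal J$ of $S-1$ other pairs. Consider the support made of $k$ and, from each pair in $\mathcal J$, the member on which the row $G_{k\cdot}-G_{k'\cdot}$ is smaller. Consider also the support made of $k'$ and the other members. Adding the two resulting inequalities between $\mathbb ET_k$ and $\mathbb ET_{k'}$ gives

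$$H_{kk}>\sum_{j\in\mathcal J}|H_{kj}|.$$

Divide each row of $H$ by its diagonal entry. Every row then has squared norm at most $2+K'/(S-1)^2$. By (2), $K'\le Nm^2\big(2+K'/(S-1)^2\big)$. ∎

## 3. AVERAGE CASE ANALYSIS WITHOUT NOISE

Our first main result gives the optimal number of sensors, up to logarithms, for all values of the parameters.

**Theorem 3.1.** *Let $M=\min\{(\rho q)^{4/3},\,q^2,\,K/m\}$. Then*

$$cM\le N^\star(0)\le CM\log^{10}K.$$

*The upper bound is attained with any prescribed dictionary of linearly independent atoms.*

For example, with one measurement per sensor, balanced coefficients and $K\ge S^{4/3}$, about $S^{4/3}$ sensors are necessary and sufficient. The theorem also shows that the need for balanced coefficients, noted in [1] as a drawback of thresholding, is shared here by all decoders. The gain over Proposition 2.1 disappears at $\rho=\sqrt q$.

The upper bound $K/m$ comes from reading every coefficient once, and the upper bound $q^2$ is Proposition 2.1. The remaining one is proved in Section 5. Without noise only the products $A_n\Phi$ matter, and these can be prescribed freely when the atoms are independent. The rest of this section proves the lower bound.

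In both lower bounds we may assume $A_nA_n^*=I_m$. Indeed, only the row space of $A_n$ matters, and enlarging it (after enlarging $d$ if necessary) can only help. For a set $J\not\ni k$, define the *visibility* of atom $k$ behind $J$ at sensor $n$:

$$\lambda_n(k|J):=\sup_{\psi\in\mathbb R^m}\frac{\langle\psi,v_{nk}\rangle^2}{\sigma^2\|\psi\|^2+\sum_{j\in J}\langle\psi,v_{nj}\rangle^2},\qquad \frac00:=0.$$

This is the signal to interference ratio of the best sensing atom. It decreases as $J$ grows. With $\Sigma=\sigma^2I+\sum_{j\in J}v_{nj}v_{nj}^*$, it equals $v_{nk}^*\Sigma^\dagger v_{nk}$ if $v_{nk}$ is in the range of $\Sigma$, and it is infinite otherwise.

Fix two disjoint sets of $K'=\lfloor K/2\rfloor$ atoms, which we call the *halves* of the dictionary.

**Lemma 3.2.** *Let $\sigma\ge0$. The network is not reliable if each half contains an atom $k$ and a set $J\not\ni k$ with $|J|\le(S-1)/2$ and*

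$$\sum_n\min\{1,\lambda_n(k|J)/\rho\}^2\le1/100. \tag{3}$$

*Proof.* Call the two pairs $(k,J)$ and $(k',J')$. Extend $J\cup J'$ to a set $\Lambda_0$ of size $S-1$ avoiding $k$ and $k'$, and give its atoms variance one. Let $P_0$ be the resulting law of the data. Let $P_k$ be the law after adding atom $k$ with variance $1/\rho$.

If $x=\lambda_n(k|\Lambda_0)/\rho$ is finite, the two laws of $z_n$ differ, after whitening, in a single variance, which is $1$ or $1+x$. Their squared Hellinger distance $1-\int\sqrt{pp'}$ is at most

$$1-\frac{2\sqrt{1+x}}{2+x}\le x^2.$$

This distance is always at most one, and it is subadditive over independent sensors. By (3), the total variation distance between $P_k$ and $P_0$ is at most $\sqrt2/10$. The same holds for $P_{k'}$. Thus $P_k$ and $P_{k'}$ are within total variation $0.3$, although their supports differ. ∎

The next lemma shows that a few atoms can mask all the others at a given sensor. It is the known maximum volume principle [9], whose short proof we include.

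**Lemma 3.3.** *Let $\sigma=0$, and fix a sensor $n$, a half and an integer $t\ge2m$. The half contains a set $J$ with $|J|\le t$ such that $\lambda_n(k|J)\le2m/t$ for all its other atoms $k$.*

*Proof.* We may assume $K'>t$. Work in the span of the vectors $v_{nk}$ of the half, of dimension $m'\le m$. Choose $J$ of size $t$ maximizing $D(J)=\det\sum_{j\in J}v_{nj}v_{nj}^*$. For $k\notin J$ and $J^+=J\cup\{k\}$, the Cauchy–Binet formula gives

$$(t+1-m')D(J^+)=\sum_{j\in J^+}D(J^+\setminus\{j\})\le(t+1)D(J).$$

Since $D(J^+)=(1+\lambda_n(k|J))D(J)$, we get $\lambda_n(k|J)\le m'/(t+1-m')\le2m/t$. ∎

*Proof of the lower bound in Theorem 3.1.* We hide an atom in two stages. A random background makes its total visibility small. Lemma 3.3 then masks it at the few sensors where it still stands out.

We may assume $q\ge100$. Suppose that $N\le cM$ with $c$ small, and work within one half. Put

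$$s=\lfloor(S-1)/4\rfloor,\qquad t=\lfloor s/\sqrt{3N}\rfloor,\qquad \tau=2m/t.$$

Since $N\le cq^2$, we have $t\ge2m$ and $\tau\le\min\{1,C\sqrt N/q\}$.

Let $\gamma_n(k)$ be the minimum of $\lambda_n(k|J)$ over $J\not\ni k$ with $|J|\le t$. Set $h_n(k)=\min\{1,\gamma_n(k)\}^2$ if $\gamma_n(k)>\tau$, and $h_n(k)=0$ otherwise. By Lemma 3.3, for each integer $i\in[2m,t]$ at most $i$ atoms have $\gamma_n(k)>2m/i$. Therefore

$$\sum_kh_n(k)\le2m+\sum_{i\ge2m}(2m/i)^2\le6m.$$

Draw a uniformly random set of $s+1$ atoms and a uniformly random element $k$ of it. Let $J_0$ be the remaining $s$ atoms, and put

$$\ell_n=\frac{\lambda_n(k|J_0)}{1+\lambda_n(k|J_0)},$$

with $\ell_n=1$ if the visibility is infinite. This is the $k$-th diagonal entry of the orthogonal projection onto the row space of $(v_{nj})_{j\in J_0\cup\{k\}}$. The projection has trace at most $m$, so $\mathbb E\ell_n\le m/s$. By Markov's inequality we can fix $k$ and $J_0$ such that

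$$\sum_n\ell_n\le3Nm/s,\qquad\sum_nh_n(k)\le18Nm/K'.$$

If $\lambda_n(k|J_0)>\tau$, then $\ell_n>\tau/2$. There are at most $6Nm/(s\tau)=3Nt/s$ such sensors. For each of them, add to $J_0$ a set attaining $\gamma_n(k)$. The resulting set $J$ satisfies

$$|J|\le s+3Nt^2/s\le2s\le(S-1)/2.$$

At each sensor there are now two possibilities. If $\lambda_n(k|J)\le\tau$, then also $\lambda_n(k|J)\le\min\{1,\lambda_n(k|J_0)\}\le2\ell_n$, so its square is at most $2\tau\ell_n$. Otherwise $\tau<\lambda_n(k|J)\le\gamma_n(k)$, and the $n$-th term of (3) is at most $h_n(k)$. Hence

$$\sum_n\min\{1,\lambda_n(k|J)/\rho\}^2\le\frac{6\tau Nm}{s\rho^2}+\frac{18Nm}{K'}\le C\left(\frac{N^{3/2}}{(\rho q)^2}+\frac{Nm}K\right).$$

For small $c$ this is at most $1/100$. The argument applies to both halves, so Lemma 3.2 concludes the proof. ∎

## 4. AVERAGE CASE ANALYSIS WITH NOISE

Noise that precedes compression is folded into the measurements [10]. An atom can then no longer be spread over arbitrarily many directions at no cost. Our second main result shows that this changes the exponent, however the dictionary and its dimension are chosen.

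**Theorem 4.1.** *Let $0<\sigma\le1$, and let $r\ge1$ be an integer with $K\ge Sq^r$. Then*

$$c\,\sigma^4\rho^2q^{3/2}m^{-1/(2r)}\le N^\star(\sigma)\le C\rho^2q^{3/2}\log^{10}K.$$

*The upper bound holds for all $K\ge2S$ and is attained in dimension $d\le CS\log^3K$.*

For fixed $\sigma$, the two bounds agree up to the logarithms if $m$ is bounded or if $r\ge\log m$. In particular, for $m=1$, bounded $\rho$ and $K\ge S^2$, the answer is $S^{3/2}$.

The upper bound is proved in Section 5. For the lower bound, note that a visibility at noise level $\sigma$ is at most $\sigma^{-2}$ times its value at level one. By Lemma 3.2, it suffices to prove the following.

**Proposition 4.2.** *Let $\sigma=1$ and $K\ge Sq^r$. Each half contains an atom $k$ and a set $J\not\ni k$ with $|J|\le(S-1)/2$ and*

$$\frac1N\sum_n\lambda_n(k|J)^2\le Cq^{-3/2}m^{1/(2r)}.$$

*Proof.* Visibilities are now at most one, so we may assume $q\ge100$. Put $s=\lfloor(S-1)/6\rfloor$ and $\theta=m/s$, so that $1/q\le\theta\le7/q\le1/2$.

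All atoms below belong to the given half. We write $\mathbb E_n,\mathbb E_k,\mathbb E_j$ for uniform averages over sensors and atoms, and we suppress the index $n$. Note that $\|v_k\|\le1$.

*Step 1: the best fractional mask.* For each $k$, consider weights $\omega_j\in[0,1]$, independent of $n$, with $\omega_k=0$ and $\sum_j\omega_j\le s$. Define

$$\Sigma_0=I+s\,\mathbb E_jv_jv_j^*,\qquad\Sigma_k=\Sigma_0+\sum_j\omega_jv_jv_j^*,$$

$$\ell_k=v_k^*\Sigma_k^{-1}v_k\le1,\qquad I_k=\mathbb E_n\ell_k^2.$$

For each $k$, choose the weights that minimize $I_k$. We will prove

$$\min_kI_k^2\le\theta^3(3m)^{1/r}. \tag{4}$$

We may assume that all $I_k>0$. Put

$$X_{kj}=I_k^{-1}\,\mathbb E_n\big[\ell_k\,(v_k^*\Sigma_k^{-1}v_j)^2\big].$$

Then $\partial I_k/\partial\omega_j=-2I_kX_{kj}$. For any $J\not\ni k$ with $|J|\le s$, first order optimality gives

$$\sum_{j\in J}X_{kj}\le\sum_j\omega_jX_{kj}\le1,$$

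where the last step uses $\sum_j\omega_jv_jv_j^*\preceq\Sigma_k$. Thus the off-diagonal entries of row $k$ that exceed $1/s$ number fewer than $s$ and sum to at most one. Since also $X_{kk}\le1$,

$$\sum_j(X_{kj}-1/s)_+\le2. \tag{5}$$

*Step 2: two atoms are rarely visible together.* Define

$$\beta_k=\ell_k^{3/2}/\sqrt{I_k},\qquad O_{kj}=\mathbb E_n\beta_k\beta_j,\qquad M_i=\mathbb E_{k,j}O_{kj}^i,\qquad M_0=1.$$

As $O_{kk}\le1$, we have $0\le O_{kj}\le1$. For any numbers $\pi_k\ge0$ and any fixed sensor, the matrix with entries

$$\sqrt{\pi_k\pi_j\ell_k/I_k}\;v_k^*\Sigma_k^{-1}v_j$$

has rank at most $m$ and trace $\sum_k\pi_k\beta_k$. Apply (2) and average over the sensors to get

$$\sum_{k,j}\pi_k\pi_jO_{kj}\le m\sum_{k,j}\pi_k\pi_jX_{kj}.$$

Now let $\pi_k$ be the product of the values of $\beta_k$ at $i$ independent uniformly random sensors. The mean of $\pi_k\pi_j$ is $O_{kj}^i$, so (5) gives

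$$M_{i+1}\le m\,\mathbb E_{k,j}O_{kj}^iX_{kj}\le\theta M_i+2m/K'.$$

It follows that $M_{r+1}\le\theta^{r+1}+4m/K'$. Since $4s/K'\le2S/K\le2\theta^r$,

$$sM_{r+1}\le3m\theta^r. \tag{6}$$

*Step 3: a test matrix with small Gram matrix.* Let $u_k=\Sigma_0^{-1/2}v_k$, and write $u_k=\|u_k\|\hat u_k$ with $\hat u_k$ a unit vector. Then

$$\ell_k\le\|u_k\|^2,\qquad\mathbb E_ju_ju_j^*\preceq I/s. \tag{7}$$

Set

$$\Gamma_{kj}=\mathbb E_n\beta_k\beta_j\langle\hat u_k,\hat u_j\rangle,\qquad Q_{kj}=\mathbb E_n\beta_k\beta_j\langle\hat u_k,\hat u_j\rangle^2.$$

We have $Q_{kj}\le O_{kj}$ and, by Cauchy–Schwarz, $\Gamma_{kj}^2\le O_{kj}Q_{kj}$. The inequality $2\beta_k\beta_j\le\ell_k^2\ell_j/I_k+\ell_j^2\ell_k/I_j$ and (7) give

$$\mathbb E_{k,j}Q_{kj}\le\mathbb E_k\mathbb E_n\Big[\frac{\ell_k^2}{I_k}\,\mathbb E_j\langle\hat u_k,u_j\rangle^2\Big]\le\frac1s.$$

By Hölder's inequality and (6),

$$\mathbb E_{k,j}\Gamma_{kj}^2\le(\mathbb E_{k,j}Q_{kj})^{1-1/r}(\mathbb E_{k,j}O_{kj}^rQ_{kj})^{1/r}\le\frac{(sM_{r+1})^{1/r}}s\le\frac\theta s(3m)^{1/r}. \tag{8}$$

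*Step 4: the energy constraint.* Let $U$ and $B$ be the $Nm\times K'$ matrices whose $(n,k)$ blocks are $u_k/\sqrt{NK'}$ and $\beta_k\hat u_k/\sqrt{NK'}$. Write $\|\cdot\|_{(p)}$ for the Schatten norms. By (7),

$$\langle U,B\rangle=\mathbb E_k\mathbb E_n\beta_k\|u_k\|\ge\mathbb E_k\sqrt{I_k},\qquad\|U\|_{(2)}^2\le m/s.$$

The matrix $U$ is the product of two factors. The first is the stack of the matrices $\Sigma_0^{-1/2}A_n/\sqrt N$, and has Frobenius norm at most $\sqrt m$. The second is the half dictionary divided by $\sqrt{K'}$, and has Frobenius norm at most one. Hence $\|U\|_{(1)}\le\sqrt m$.

Finally, $\|B\|_{(4)}^4=\mathbb E_{k,j}\Gamma_{kj}^2$. Duality and interpolation of Schatten norms, together with (8), yield

$$\min_kI_k^2\le\langle U,B\rangle^4\le\|U\|_{(4/3)}^4\|B\|_{(4)}^4\le\|U\|_{(1)}^2\|U\|_{(2)}^2\|B\|_{(4)}^4\le\theta^3(3m)^{1/r}.$$

This is (4).

*Step 5: rounding the mask.* We use random sampling, as in Maurey's empirical method [11]. Take the atom $k$ with the smallest $I_k$, and its weights $\omega_j$. For $j\ne k$, let $\delta_j$ be independent Bernoulli variables with means $p_j=(\omega_j+s/K')/2\le1$. Put $J=\{j:\delta_j=1\}$, so that $\mathbb E|J|\le s$.

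At a fixed sensor, let $g=(I+\sum_{j\ne k}p_jv_jv_j^*)^{-1}v_k$ and $b_j=\langle v_j,g\rangle$. Since $\Sigma_k\preceq2(I+\sum_{j\ne k}p_jv_jv_j^*)$,

$$a:=\langle v_k,g\rangle=\|g\|^2+\sum_{j\ne k}p_jb_j^2\le2\ell_k.$$

The ridge regression identity

$$\lambda(k|J)=\min_x\Big\{\big\|v_k-\sum_{j\in J}x_jv_j\big\|^2+\|x\|^2\Big\}$$

shows that $\lambda(k|J)\le\|V\|^2$, where

$$V=\Big(v_k-\sum_j\delta_jb_jv_j,\ (\delta_jb_j)_j\Big).$$

Here $\mathbb EV=(g,(p_jb_j)_j)$ has squared norm at most $a$. Moreover, $V-\mathbb EV$ is a sum of independent centred vectors $V_j$ with $\|V_j\|^2\le2a$ and $\sum_j\mathbb E\|V_j\|^2\le2a$. Therefore

$$\mathbb E\|V-\mathbb EV\|^4\le3(2a)^2+(2a)^2=16a^2.$$

It follows that $\mathbb E\lambda(k|J)^2\le81a^2\le324\,\ell_k^2$. Average over the sensors and apply Markov's inequality twice. Some $J$ then has $|J|\le3s\le(S-1)/2$ and $\mathbb E_n\lambda_n(k|J)^2\le972\,I_k$. Together with (4), this proves the proposition. ∎

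## 5. A NETWORK THAT ATTAINS BOTH EXPONENTS

One construction gives both remaining upper bounds.

**Theorem 5.1.** *Suppose that*

$$\max\{\sigma^2,\ q^{-1},\ \rho^{-4/3}q^{-1/3}\}\le\nu\le1.$$

*Then there is a reliable network with $N\le C\rho^2\nu^{1/2}q^{3/2}L^{10}$ and $d\le CSL^3/\nu$. Its decoder solves $1+\lfloor\log_2S\rfloor$ convex quadratic programs.*

Taking $\nu=1$ completes Theorem 4.1. For Theorem 3.1, note that $(\rho q)^{4/3}\le q^2$ is equivalent to $\rho\le\sqrt q$. In that case $\nu=\rho^{-4/3}q^{-1/3}$ is admissible and gives $N\le C(\rho q)^{4/3}L^{10}$.

The idea is to spread each atom over about $w$ out of $w^2$ blocks of coordinates, and to let each sensor read one block. A typical block carries interference of order $q/w^2$ per coordinate. An unfavourable support can overload some blocks, but too few to hide an atom. The decoder detects the overloaded blocks and ignores them.

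### 5.1 The dictionary

We choose a small absolute constant $c_1$, and then large ones $C_1$ and $C_2$. By adding unused atoms, we may assume that $K$ exceeds any given absolute constant. Put

$$w=\lceil C_1L^{3/2}\sqrt{q/\nu}\,\rceil,\qquad f=\lceil c_1w/L\rceil.$$

Then

$$w\le K^2,\qquad f\le2c_1w/L,\qquad\nu w\ge C_1L^{3/2},\qquad\nu mw^2\ge C_1^2SL^3. \tag{9}$$

For $i\le w^2$ and $k\le K$, draw independent variables as follows. Let $\xi_{ik}$ be uniform in $\{\pm1\}^m$. Let $\varepsilon_{ik}$ equal $+1$ or $-1$ with probability $1/(2w)$ each, and zero otherwise.

Split $\mathbb R^d$, with $d=2mw^2$, into blocks $(i,+)$ and $(i,-)$ of length $m$. Whenever $\varepsilon_{ik}\ne0$, block $(i,\varepsilon_{ik})$ of $\varphi_k$ equals $\xi_{ik}/\sqrt{2mw}$. All other blocks of $\varphi_k$ vanish.

Call an index $i$ *crowded* for $\Lambda$ if $\varepsilon_{ik}\ne0$ for at least $\nu mw$ atoms $k\in\Lambda$. For a set $\Omega$ of discarded indices, define

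$$\mathcal M_\Omega h=\Big(\frac1{m\sqrt w}\sum_kh_k\varepsilon_{ik}\xi_{ik}\xi_{ik}^*\Big)_{i\notin\Omega},\qquad h\in\mathbb R^K.$$

Tuples of matrices carry the Frobenius norm.

**Lemma 5.2.** *With positive probability, the following all hold.*

- **(a)** *For each $k$, at most $2w$ of the $\varepsilon_{ik}$ are nonzero. Thus $\|\varphi_k\|\le1$, and the columns of $\mathcal M_\Omega$ have norm at most $\sqrt2$.*
- **(b)** *For all $i$ and $a\in[0,1]^K$, we have $\|\sum_ka_k\xi_{ik}\xi_{ik}^*\|_{\rm op}\le C(m+L\sum_ka_k)$.*
- **(c)** *Every support has fewer than $f$ crowded indices.*
- **(d)** *If $|\Omega|\le f$ and $\|h\|_1\le5\sqrt S\|h\|$, then $\|h\|\le\kappa\|\mathcal M_\Omega h\|$, where $\kappa=C\sqrt L$.*

*Proof.* We show that each property fails with probability at most $1/K$.

(a) This follows from Chernoff's bound and (9).

(b) For a unit vector $x$ we have $\mathbb E\exp(\langle x,\xi_{ik}\rangle^2/4)\le\sqrt2$. Fix a $1/4$-net of the sphere with at most $9^m$ points. A union bound over this net, over $i$ and over nonempty sets $J$ gives

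$$\Big\|\sum_{k\in J}\xi_{ik}\xi_{ik}^*\Big\|_{\rm op}\le C(m+L|J|).$$

Integrating over the level sets of $a$ proves (b).

(c) Fix $\Lambda$ and a set of $f$ indices. The number $Z$ of nonzero $\varepsilon_{ik}$ between them has mean $Sf/w\le S$, so $\mathbb Ee^Z\le e^{2S}$. All $f$ indices are therefore crowded with probability at most $\exp(2S-f\nu mw)$. There are at most $\exp(SL+4fL)$ choices of $\Lambda$ and the indices. By (9), $f\nu mw\ge\max\{c_1C_1^2SL^2,\,C_1fL\}$, so a union bound applies.

(d) Fix a row index $b\le m$. Let $\Theta$ be the $mw^2\times K$ matrix whose $(i,k)$ block is row $b$ of $\varepsilon_{ik}\xi_{ik}\xi_{ik}^*$, written as a column. These blocks are independent. Each is uniform in $\{\pm1\}^m$ with probability $1/w$, and zero otherwise. Let $\Theta_\Omega$ be $\Theta$ with the blocks $i\in\Omega$ set to zero, and let $h_{(t)}$ be the $t$-th largest modulus of an entry of $h$.

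We claim that with probability at least $1-K^{-2}$, for all $h$, all $|\Omega|\le f$ and all $t\le\min\{K,400S\}$,

$$\sqrt t\,h_{(t)}\le C\left(\frac{\|\Theta_\Omega h\|}{\sqrt{mw}}+\frac{L\|h\|_1}{w\sqrt m}\right). \tag{10}$$

Assume this for the moment. Square and sum the resulting bounds on $h_{(t)}$. The entries beyond the first $400S$ have Euclidean norm at most $\|h\|_1/(20\sqrt S)$. With (9), we obtain

$$\|h\|\le C\sqrt L\,\frac{\|\Theta_\Omega h\|}{\sqrt{mw}}+\frac{\|h\|_1}{10\sqrt S}.$$

Since $\|\mathcal M_\Omega h\|^2$ is the average over $b$ of $\|\Theta_\Omega h\|^2/(mw)$, a union bound over $b$ proves (d).

We prove (10) by testing $\Theta h$ against a truncated vector, in the spirit of the small ball method [12].

*Discretization.* Normalize $h_{(t)}=1$. We may assume $\|h\|_1\le K^3$, since otherwise (10) is trivial. Let $T$ index the $t$ largest entries. Round $h_T$ towards zero to a vector $g$ with entries in $K^{-4}\mathbb Z$. Then $|g_k|\ge1$ on $T$, and

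$$\|\Theta(h_T-g)\|\le tK^{-4}w\sqrt m\le1.$$

There are at most $K^{9t}$ possible vectors $g$. For each of them, let $Y$ be $\Theta g$ with its entries clipped to $[-\sqrt u,\sqrt u]$, where $u=\lceil t/w\rceil\le t$.

*The clipped vector is large.* Fix $g$, and split $T$ into $u$ groups, each of size at least $t/(2u)$. Let $n_i\le u$ be the number of groups with a nonzero block at position $i$. Each group has one with probability at least $t/(4uw)$, independently over groups and positions. Hence $\sum_in_i\ge wt/8$, except with probability $e^{-wt/32}$.

Condition on the pattern of nonzero blocks. The entries of $\Theta g$ are then independent Rademacher sums, with variance at least $n_i$ in block $i$. By the Paley–Zygmund inequality, each entry of $Y$ in block $i$ has mean square at least $n_i/24$. The squared entries lie in $[0,u]$, so Chernoff's bound gives

$$\|Y\|^2\ge mwt/384, \tag{11}$$

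except with probability $\exp(-mwt/(1536u))$.

We have $mwt/u\ge\frac12\min\{mwt,mw^2\}$. By (9), both failure probabilities are at most $K^{-20t}$, which allows a union bound over $t$ and $g$.

Setting the blocks in $\Omega$ to zero removes at most $fmu\le2c_1mwt$ from $\|Y\|^2$. For small $c_1$, at least $mwt/800$ remains. Let $y$ be the remaining vector, normalized to length one. Its blocks $y_i$ satisfy

$$\|y_i\|^2\le800/w,\qquad\text{and}\qquad\langle y,\Theta g\rangle\ge\sqrt{mwt/800}. \tag{12}$$

*The other columns cannot cancel it.* Fix $g$ and $\Omega$. Condition on the columns in $T$, which determine $y$, and suppose that (11) holds. For $j\notin T$, let $\Theta_j$ be the $j$-th column. The variables $\zeta_j=\sqrt w\langle y,\Theta_j\rangle/30$ are independent, and by (12),

$$\mathbb Ee^{\pm\zeta_j}\le\prod_i\Big(1+\frac1w\big(e^{w\|y_i\|^2/1800}-1\big)\Big)\le e^{1/900}\le2.$$

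For any fixed set of at most $t+f$ indices $j\notin T$, the sum of the $|\zeta_j|$ therefore exceeds $30(t+f)L$ with probability at most $(4K^{-30})^{t+f}$. This allows a union bound over these sets, over $t$ and $g$, and over the at most $K^{5f}$ sets $\Omega$. The total failure probability, including that of (11), is below $K^{-2}$.

On the good event, the $t+f$ largest $|\zeta_j|$ sum to at most $30(t+f)L$, and all the others are at most $30L$. Since $|h_j|\le1$ outside $T$ and $t\le\|h\|_1$,

$$\sum_{j\notin T}|h_j\zeta_j|\le30L(f+2\|h\|_1).$$

Consequently,

$$\|\Theta_\Omega h\|\ge\langle y,\Theta h\rangle\ge\sqrt{mwt/800}-1-\frac{900Lf}{\sqrt w}-\frac{1800L\|h\|_1}{\sqrt w}.$$

By (9), $Lf/\sqrt w\le2c_1\sqrt w$. For small $c_1$ and large $C_1$, the two middle terms are together at most half of the first. This proves (10). ∎

### 5.2 The sensors and the decoder

*Proof of Theorem 5.1.* Fix a dictionary satisfying Lemma 5.2. Let each block be read by $2R$ sensors, divided into two batches of size

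$$R=\lceil C_2\rho^2\nu^2wL^5\rceil.$$

The assumption on $\nu$ gives $\rho^2\nu^2w\ge1$. Hence $R\ge C_2L^5$ and

$$N=4w^2R\le C\rho^2\nu^{1/2}q^{3/2}L^{10}.$$

Fix $\Lambda$ and the variances, and put $\alpha_k=0$ outside $\Lambda$. Block $(i,\pm)$ has covariance

$$\Sigma_{i,\pm}=\sigma^2I+\frac1{2mw}\sum_{k:\,\varepsilon_{ik}=\pm1}\alpha_k\xi_{ik}\xi_{ik}^*.$$

*Screening.* Use the empirical energies in the first batch to estimate

$$\operatorname{tr}(\Sigma_{i,+}+\Sigma_{i,-})=2m\sigma^2+\frac1{2w}\sum_{k:\,\varepsilon_{ik}\ne0}\alpha_k.$$

By Bernstein's inequality, all estimates are within a factor of two of the truth, except with probability $2w^2e^{-cR}\le K^{-2}$. Let $\Omega$ be the set of indices whose estimate exceeds $5\nu m$.

Every index in $\Omega$ is then crowded, so $|\Omega|\le f$ by (c). For $i\notin\Omega$ we have $\sum_{k:\varepsilon_{ik}\ne0}\alpha_k\le20\nu mw$. By (b) and (9),

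$$\|\Sigma_{i,\pm}\|_{\rm op}\le C\nu L\qquad(i\notin\Omega).$$

Condition on such a first batch, and write $\mathcal M=\mathcal M_\Omega$.

*A linear model for the variances.* From the empirical covariances of the second batch, form

$$Z=\big(2\sqrt w\,(\widehat\Sigma_{i,+}-\widehat\Sigma_{i,-})\big)_{i\notin\Omega}=\mathcal M\alpha+W,\qquad\mathbb EW=0.$$

For a fixed tuple $Y$ of norm one, $\langle Y,W\rangle$ is a centred quadratic form in independent standard Gaussians. Its matrix has Frobenius norm at most $C\nu L\sqrt{w/R}$ and operator norm at most $C\nu L\sqrt w/R$. By Bernstein's inequality, except with probability $K^{-3}$,

$$|\langle Y,W\rangle|\le\eta:=\frac{C}{\sqrt{C_2}\,\rho L}, \tag{13}$$

where $C$ does not depend on $C_2$.

Let $\tilde\alpha$ be the least squares fit to $Z$ among vectors supported on $\Lambda$. By (d), the rows of the pseudoinverse of the columns of $\mathcal M$ in $\Lambda$ have norm at most $\kappa$. Apply (13) to these rows, and to the other columns after projecting out the columns in $\Lambda$. Except with probability $K^{-2}$,

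$$\|\tilde\alpha-\alpha\|_\infty\le\kappa\eta\le\frac1{4\rho},\qquad\|\mathcal M^*(Z-\mathcal M\tilde\alpha)\|_\infty\le\sqrt2\,\eta. \tag{14}$$

Moreover, $\mathcal M^*(Z-\mathcal M\tilde\alpha)$ vanishes on $\Lambda$.

*Decoding.* We use Zhang's multi-stage convex relaxation [13]. Start with $T=\emptyset$ and repeat

$$\hat\alpha\in\operatorname*{argmin}_{a\in\mathbb R^K}\ \tfrac12\|Z-\mathcal Ma\|^2+3\eta\|a_{T^c}\|_1,\qquad T\leftarrow\{k:\hat\alpha_k\ge1/(2\rho)\}.$$

Suppose that the error set $\Delta=\Lambda\triangle T$ has at most $S$ elements at the start of a round, as it does initially. Put $h=\hat\alpha-\tilde\alpha$. Comparing the objective at $\hat\alpha$ and at $\tilde\alpha$, and using (14), gives

$$\tfrac12\|\mathcal Mh\|^2\le3\eta\|h_\Delta\|_1-\tfrac32\eta\|h_{(\Lambda\cup T)^c}\|_1.$$

Thus $\|h\|_1\le3\|h_{\Lambda\cup T}\|_1\le5\sqrt S\|h\|$. Property (d) now yields $\|h\|\le6\kappa^2\eta\sqrt{|\Delta|}$.

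By (14), every index misclassified after the update has $|h_k|\ge1/(4\rho)$. For large $C_2$, the new error set therefore has size at most

$$576\,\rho^2\kappa^4\eta^2|\Delta|\le|\Delta|/2.$$

After $1+\lfloor\log_2S\rfloor$ rounds, $T=\Lambda$. The total failure probability is at most $2K^{-2}\le0.01$. ∎

## 6. CONCLUSIONS

We have determined, up to logarithms, how many compressing sensors a fixed network needs to recover each joint support without noise. For balanced Gaussian coefficients and $K\ge S^2$, the answer is $(S/m)^{4/3}$. At a fixed noise level it becomes $(S/m)^{3/2}$, provided $m$ is bounded or $K$ is quasi-polynomially large. For the questions raised in [1], this means that designing the dictionary and the measurements does lower the exponent. However, 2-thresholding cannot share in the gain, whichever sensing dictionary it uses.

Several gaps remain. We do not know whether the factor $m^{-1/(2r)}$ in Theorem 4.1 is necessary. When $\sigma$ tends to zero with $S$, Theorem 5.1 gives $q^{4/3}+\sigma q^{3/2}$ sensors for bounded $\rho$, up to logarithms, and our lower bounds do not match this in the intermediate range. Our networks come from a random construction, and we have not optimized the logarithmic factors. Finally, Proposition 2.2 covers only quadratic scores, and it would be interesting to know whether $p$-thresholding with $p\ne2$ meets the same barrier.
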